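# Protecting policyholders against mergers: a characterization of expectiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

A subadditive risk measure lets firms release capital when they merge, and this can raise the expected amount of claims left unpaid. We call a capital requirement merger-safe if it never does. For losses in $L^p$, $1\le p<\infty$, on an atomless probability space, we prove that the expectiles of level at least one half are the only law-invariant coherent risk measures that are merger-safe. More generally, for every law-invariant coherent risk measure, we determine the exact trade-off between total capital and total expected deficit over all ways of dividing a loss among firms. It is governed by the smallest expectile that dominates the risk measure. This identifies all members of the class that satisfy the regulator's condition of Dhaene *et al.* (2008), and it gives the largest factor by which a merger can multiply the deficit. Safety for common-shock mergers of Pareto firms, over any open interval of tail indices, already forces such a risk measure to agree with a single expectile on those distributions. For identically distributed heavy-tailed firms, we compute the limiting worst-case factors of the Value-at-Risk and of the quantile- and expectile-based expected shortfalls at extreme levels. Finally, we describe all monotone, cash-additive and positively homogeneous merger-safe rules, without assuming law invariance or subadditivity.

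**Key words:** Coherent risk measures; Expected policyholder deficit; Expected shortfall; Expectiles; Heavy tails; Mergers; Regulator's condition.

## 1 Introduction

The expectiles of Newey and Powell (1987) owe their place in risk management mainly to a statistical property. They are the only law-invariant coherent risk measures that are elicitable [Bellini *et al.* (2014), Ziegel (2016)]. This explains why they are convenient to estimate and to backtest. It does not say whether they protect those for whom capital is held.

Daouia, Girard and Stupfler (2015) developed the estimation of extreme expectiles and proposed them as an instrument of risk protection. In their insurance application, they raise the concern that the quantile-based expected shortfall would encourage mergers that increase risk. They suggest that an expectile-based expected shortfall might avoid this. The purpose of this paper is to determine which capital requirements do avoid it, when risk is understood as the loss borne by policyholders.

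A firm with loss $Y$ and capital $\rho(Y)$ leaves claims $(Y-\rho(Y))_+$ unpaid. Their mean is the expected policyholder deficit [Butsic (1994)]. A merger cannot increase unpaid claims if all the capital stays in place. Under the subadditivity axiom of Artzner *et al.* (1999), however, the merged firm may hold less capital. Dhaene *et al.* (2008) showed that the deficit can then increase, and Rau-Bredow (2019) argued from related examples that subadditivity should be abandoned. Dhaene *et al.* proposed to supplement it with a *regulator's condition*, which asks that the deficit plus a cost of capital be subadditive. They gave sufficient conditions for it to hold.

We work in a one-period model where losses belong to $L^p$, $1\le p<\infty$, and each firm holds exactly the required capital. For a law-invariant coherent risk measure $\rho$, we obtain the following results.

- The efficient frontier of total capital and total deficit, over all divisions of a loss $Y$, is an arc of the stop-loss curve of $Y$. The arc starts at $\rho$ and ends at the smallest expectile dominating $\rho$ (Theorem 1).
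- If $\rho$ is an expectile, no merger increases the expected deficit. Otherwise, some merger of two firms leaves policyholders no better off in any state and worse off with positive probability (Theorem 2).
- The regulator's condition has an explicit necessary and sufficient form (Corollary 1).
- The worst-case growth of the deficit has a closed form. Within a factor of four, it equals the odds ratio between the two closest expectiles that enclose $\rho$ (Theorem 3).
- Expectiles are singled out even within one smooth parametric family of continuous losses, and by common-shock mergers alone (Theorem 4).

Theorem 5 evaluates the four risk measures of Daouia *et al.* (2015) at extreme levels, for identically distributed heavy-tailed firms. Theorem 6 drops law invariance and subadditivity. It shows that the monotone, cash-additive and positively homogeneous merger-safe rules are exactly the minima of certain state-dependent expectiles.

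The closest earlier characterization is due to Bellini, Mao, Wang and Wu (2024) and Bellini, Maccheroni, Mao, Wang and Wu (2026). They derive expectiles from an aversion to combining positions that disappoint in the same states, and the first of these papers introduces a state-dependent version called the duet expectile. A coherent merger-safe rule turns out to be additive over firms that default in the same states. Once this is observed, their results give another route to Theorem 2, and to the functional form in Theorem 6(ii), for strictly monotone rules on bounded losses. Our proofs do not use their results or strict monotonicity. To our knowledge, the characterization by mergers and the other results listed above are new. They are in the spirit of the economic axioms of Wang and Zitikis (2021) for the expected shortfall, and of Wang (2016), who minimizes total capital over divisions of a loss.

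Section 2 gives the setting. Section 3 treats general mergers and Section 4 treats mergers of identically distributed firms. Section 5 removes law invariance and subadditivity. Section 6 gives a numerical illustration and Section 7 concludes. All proofs are in the Appendix.

## 2 Setting and basic properties

Fix a standard atomless probability space and $p\in[1,\infty)$, with conjugate exponent $p'$. Positive values of $Y\in L^p$ are losses. We write $y_\pm=\max(\pm y,0)$ and denote by $q_\tau(Y)$ the left $\tau$-quantile. The stop-loss function is $\pi_Y(x)=\mathbb E(Y-x)_+$, with $\pi_Y(\infty)=0$.

A *capital rule* is a map $\rho:L^p\to\mathbb R$ that is monotone, positively homogeneous and cash-additive, the last meaning that $\rho(Y+c)=\rho(Y)+c$. It is *coherent* if it is also subadditive. Its *deficit* is
$$D(Y)=\mathbb E(Y-\rho(Y))_+ .$$
The rule is *merger-safe* if
$$D(X+Y)\le D(X)+D(Y)\qquad\text{for all }X,Y\in L^p .$$
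A merger that violates this inequality necessarily releases capital, so the firms have a reason to want it.

For $\tau\in[\frac12,1)$, the expectile $\xi_\tau(Y)$ is the unique solution $x$ of $\tau\,\mathbb E(Y-x)_+=(1-\tau)\,\mathbb E(Y-x)_-$. It is coherent and nondecreasing in $\tau$. We put $\xi_1(Y)=\operatorname{ess\,sup}Y$, which may be infinite, and write $D_\tau$ for the deficit of $\xi_\tau$. For $\frac12<\tau<1$, the defining equation takes the familiar form
$$D_\tau(Y)=\beta_\tau\{\xi_\tau(Y)-\mathbb EY\},\qquad \beta_\tau=\frac{1-\tau}{2\tau-1}.\tag{1}$$
Hence $D_\tau$ is subadditive. So are $D_{1/2}(Y)=\mathbb E(Y-\mathbb EY)_+$ and $D_1=0$. Expectiles are therefore merger-safe.

We use the following standard facts.

**(P1)** A coherent rule on $L^p$ is norm-continuous. It can be written $\rho(Y)=\max_{Q\in\mathcal Q}\mathbb E(QY)$, where $\mathcal Q\subset L^{p'}$ is a weak\* compact set of probability densities [Ruszczyński and Shapiro (2006)].

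**(P2)** If the rule is also law-invariant, then $\pi_X\le\pi_Y$ implies $\rho(X)\le\rho(Y)$ [Bäuerle and Müller (2006)]. In particular, $\mathbb EY\le\rho(Y)\le\operatorname{ess\,sup}Y$.

**(P3)** The function
$$m_Y(v)=\int_{1-v}^1\{q_u(Y)-\mathbb EY\}\,du$$
is concave on $[0,1]$ and vanishes at both ends. It is positive in between unless $Y$ is constant. The convex order $X\le_{cx}Y$ holds if and only if $\mathbb EX=\mathbb EY$ and $m_X\le m_Y$. If $\mathbb EY=0$, then $\pi_Y(x)=\max_v\{m_Y(v)-vx\}$. The maximum is attained at $v=\mathbb P(Y>x)$, and at any $v$ with $q_{1-v}(Y)=x$.

Let $\rho$ be law-invariant and coherent. For nonconstant $Y$, define
$$\theta(Y)=\frac{\mathbb E(Y-\rho(Y))_+}{\mathbb E(Y-\rho(Y))_-}\in[0,1].$$
Then $\rho(Y)$ is the expectile of $Y$ at level $1/(1+\theta(Y))$. Let $\theta_{\min}$ and $\theta_{\max}$ be the infimum and supremum of $\theta(Y)$, and put
$$\overline\tau=\frac1{1+\theta_{\min}},\qquad\underline\tau=\frac1{1+\theta_{\max}}.$$
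Thus $\xi_{\underline\tau}\le\rho\le\xi_{\overline\tau}$, and no narrower pair of levels has this property.

Finally, write $g(v)=\rho(\mathbb 1_A)$ for an event $A$ of probability $v\in(0,1)$. Then
$$D(\mathbb 1_A)=v(1-g(v)),\qquad g(v)=\frac{v}{v+\theta(\mathbb 1_A)(1-v)}.\tag{2}$$

## 3 Mergers under a coherent risk measure

Throughout this section, $\rho$ is law-invariant and coherent on $L^p$.

### 3.1 The capital–deficit frontier

A *division* of $Y$ is a finite family $Y_1,\dots,Y_n\in L^p$ with sum $Y$. Its total capital is $\sum_i\rho(Y_i)$ and its total deficit is $\sum_iD(Y_i)$.

**Theorem 1.** *Let $\rho$ be law-invariant and coherent, and let $Y\in L^p$.*

*(i) A division of $Y$ with total capital $r$ satisfies $r\ge\rho(Y)$, and its total deficit is at least $\pi_Y(\min\{r,\xi_{\overline\tau}(Y)\})$.*

*(ii) Whenever $\rho(Y)\le r<\xi_{\overline\tau}(Y)$, there is a division of $Y$ with total capital $r$ such that*
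$$\sum_{i=1}^n(Y_i-\rho(Y_i))_+=(Y-r)_+\quad\text{almost surely}.$$

*In particular, the infimum of the total deficit over all divisions of $Y$ is $D_{\overline\tau}(Y)$.*

Whichever risk measure in this class is imposed, the best protection that any corporate structure can offer is thus that of an expectile. The firms in (ii) behave together exactly like one firm with capital $r$. When they merge, no default is diversified away, yet the amount $r-\rho(Y)$ is released. The arc reduces to a point for every $Y$ only when $\rho=\xi_{\overline\tau}$, which leads to the following characterization.

**Theorem 2.** *For a law-invariant coherent $\rho$ on $L^p$, the following statements are equivalent.*

*(a) $\rho=\xi_\tau$ for some $\tau\in[\frac12,1)$.*

*(b) $\rho$ is merger-safe.*

*(c) There are no $X,Y\in L^p$ such that*
$$(X+Y-\rho(X+Y))_+\ \ge\ (X-\rho(X))_++(Y-\rho(Y))_+$$
*holds almost surely and is strict with positive probability.*

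Statement (c) involves no expectation. The failure of the other risk measures persists under any strictly increasing valuation of total unpaid claims.

### 3.2 The regulator's condition

A regulator may accept a larger deficit in exchange for a saving in capital. For a cost of capital $\varepsilon\in(0,1)$, the condition of Dhaene *et al.* (2008) is that $D+\varepsilon\rho$ be subadditive. They showed that it holds for $q_{1-\varepsilon}$ and for subadditive rules that dominate $q_{1-\varepsilon}$. Theorem 1 gives all its law-invariant coherent solutions.

**Corollary 1.** *A law-invariant coherent $\rho$ satisfies the regulator's condition at rate $\varepsilon$ if and only if, for some $\tau\in[\frac12,1]$,*
$$\min\{\xi_\tau,\ q_{1-\varepsilon}\}\le\rho\le\xi_\tau .\tag{3}$$
*If $\rho$ is also comonotone additive, this holds if and only if $\rho$ is the mean or $\rho\ge q_{1-\varepsilon}$.*

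The case $\tau=1$ is the known sufficient condition. In general, (3) forces the rule to equal one fixed expectile on every loss whose default probability it allows to exceed $\varepsilon$.

### 3.3 The size of the damage

Let $K(\rho)$ be the smallest constant such that
$$D(Y_1+\dots+Y_n)\le K(\rho)\sum_{i=1}^nD(Y_i)$$
for all $n$ and all $Y_i\in L^p$. We put $K(\rho)=\infty$ if there is no finite constant.

**Theorem 3.** *Let $\rho$ be law-invariant and coherent. If $\overline\tau=1$, then $K(\rho)=\infty$. Otherwise*
$$K(\rho)=\sup_{0<v<1}\ (1-g(v))\left(1+\frac{v}{\theta_{\min}(1-v)}\right),\tag{4}$$
*and, with $R=\theta_{\max}/\theta_{\min}$,*
$$\frac{(1+R)^2}{4R}\le K(\rho)\le R .\tag{5}$$
*Both bounds are best possible for every $R>1$.*

Theorem 2 is therefore stable. If mergers multiply the deficit by at most $K$, then $\rho$ lies between two expectiles whose odds $\tau/(1-\tau)$ differ by a factor of at most $(\sqrt K+\sqrt{K-1})^2$. This bound does not deteriorate as the levels approach one.

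## 4 Mergers of identically distributed firms

The divisions in Theorem 1 use specially designed contracts. We now prescribe the loss distribution of each firm.

### 4.1 Rigidity within a parametric family

Let $F$ be a continuous distribution and let $v\in(0,1)$. In the *common-shock model* with marginal $F$, a crisis occurs with probability $v$. Given a crisis, the losses are independent draws from $F$ conditioned to exceed its $(1-v)$-quantile. Otherwise, they are independent draws from $F$ conditioned to lie below it. Each loss then has distribution $F$.

**Theorem 4.** *Let $\rho$ be law-invariant and coherent on $L^p$. Let $(F_s)_{s\in I}$ be continuous distributions with finite $p$th moments, indexed by an open interval. Assume that the quantile function of $F_s$ is differentiable in $s$ as an element of $L^1(0,1)$. Suppose that*
$$D(Y_1+\dots+Y_n)\le nD(Y_1)$$
*for all $n$, in every common-shock model whose marginal belongs to this family. Then there is a single $\tau\in[\frac12,1)$ such that $\rho(F_s)=\xi_\tau(F_s)$ for all $s\in I$.*

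The theorem applies to the Pareto quantile functions $(1-u)^{-\gamma}$, with $\gamma$ in any open subinterval of $(0,1/p)$. Merger safety thus determines how capital must depend on the tail index. At high levels, this dependence is the relation $\xi_\tau\sim(\gamma^{-1}-1)^{-\gamma}q_\tau$, on which Daouia *et al.* (2015) base their indirect estimator.

### 4.2 Heavy tails and extreme levels

We now take $p=1$ and compare $\xi_\tau$ with the quantile $q_\tau$ and the two expected shortfalls
$$\mathrm{QES}_\tau(Y)=\frac1{1-\tau}\int_\tau^1q_u(Y)\,du,\qquad \mathrm{XES}_\tau(Y)=\mathbb E[Y\mid Y>\xi_\tau(Y)].$$
For constant $Y$, we put $\mathrm{XES}_\tau(Y)=Y$. The deficit is defined as before for each of these functionals, whether or not it is coherent. The worst-case factor for firms with distribution $F$ is
$$K_F(\rho)=\sup\left\{\frac{D(Y_1+\dots+Y_n)}{nD(Y_1)}:\ n\ge1,\ Y_i\sim F\right\},$$
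where the dependence is arbitrary. Clearly $K_F(\xi_\tau)=1$ for nondegenerate $F$ and $\tau\in[\frac12,1)$.

**Theorem 5.** *Assume that $F$ has a finite mean and that $1-F$ is regularly varying with index $-1/\gamma$, where $0<\gamma<1$. Then, as $\tau\uparrow1$,*
$$K_F(q_\tau)\to\frac1\gamma,\qquad K_F(\mathrm{QES}_\tau)\to\frac{(1-\gamma)^{2-\gamma-1/\gamma}}{\gamma\,(2-\gamma)^{2-\gamma}},$$
$$K_F(\mathrm{XES}_\tau)\to\max_{0<r<1}\frac{(1-r^{1-\gamma})^{1-\gamma}\,(r^{1-\gamma}-r)^{\gamma}}{\gamma^\gamma(1-\gamma)^{1/\gamma-\gamma}} .$$
*All three limits exceed one. Each supremum is approached by firms that are independent and identically distributed given a common factor with at most three values.*

Raising the confidence level therefore does not make any of these three measures merger-safe.

## 5 Rules without law invariance or subadditivity

Let $a,b\in L^{p'}$ satisfy $0\le b\le a$ and $\mathbb Eb>0$. Define $e_{a,b}(Y)$ as the unique solution $x$ of
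$$\mathbb E[a(Y-x)_+]=\mathbb E[b(Y-x)_-].$$
These are duet expectiles in the sense of Bellini *et al.* (2024). We call the pair $(a,b)$ *admissible* if, in addition,
$$\mathbb Ea=1\qquad\text{and}\qquad a-b\le1 .$$
The first condition is a normalization, and the second is a restriction. The choice $a=1$, $b=(1-\tau)/\tau$ gives $\xi_\tau$. The choice $a=b$ gives the expectation under another probability measure.

**Theorem 6.** *Let $\rho$ be a capital rule on $L^p$.*

*(i) $\rho$ is merger-safe if and only if it is the pointwise minimum of a family of functionals $e_{a,b}$ with admissible pairs $(a,b)$.*

*(ii) $\rho$ is coherent and merger-safe if and only if $\rho=e_{a,b}$ for a single admissible pair.*

Part (i) is a counterpart of the dual representation in (P1). Subadditive capital is a maximum of expectations, whereas capital with a subadditive deficit is a minimum of expectiles.

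It also shows what merger safety costs. If $\rho\le e_{a,b}$ and $A\subset\{b>0\}$ has positive probability, then $\rho(-\mathbb 1_A)<0$. A firm with loss $-\mathbb 1_A$ thus defaults with probability $1-\mathbb P(A)$. Hence no merger-safe capital rule on $L^p$ keeps the solvency probability bounded away from zero over all losses.

## 6 Illustration: the SOA medical insurance claims

For the large medical claims recorded by the Society of Actuaries (SOA), Daouia *et al.* (2015) report the tail index estimate $0.3593$. Table 1 evaluates the limits of Theorem 5 at this value and three others.

| $\gamma$ | $q_\tau$ | $\mathrm{QES}_\tau$ | $\mathrm{XES}_\tau$ | $\xi_\tau$ |
|---|---|---|---|---|
| $1/5$ | 5.00 | 3.54 | 1.99 | 1 |
| $1/3$ | 3.00 | 2.20 | 1.76 | 1 |
| $0.3593$ | 2.78 | 2.05 | 1.72 | 1 |
| $1/2$ | 2.00 | 1.54 | 1.54 | 1 |

Table 1: *Limiting worst-case factor by which a merger of identically distributed firms multiplies the expected deficit.*

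With this tail index, a merger can double the deficit under the quantile-based expected shortfall. The expectile-based version lowers the factor to $1.72$, so it reduces the problem without removing it. These figures are worst cases over dependence structures and are not forecasts for any actual merger.

The factor for the expectile is one at every level. This includes the level at which it demands the same stand-alone capital as either expected shortfall.

## 7 Conclusion

Among law-invariant coherent risk measures on $L^p$, expectiles alone guarantee that a merger does not raise the expected deficit. For any other member of the class, the smallest dominating expectile determines the best attainable protection. The family selected by elicitability is thus also selected by an economic requirement that makes no reference to forecasting.

Our necessity results use dependence between firms, although a common shock is enough. We do not characterize the rules that are safe for mergers of independent firms, and we do not treat multi-period models.

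## Appendix

The first lemma shows that $\rho$ is almost as severe as $\xi_{\overline\tau}$ in accepting positions that vanish outside a rare event.

**Lemma 1.** *Let $\rho$ be law-invariant and coherent, and let $\theta>\theta_{\min}$. There is $\delta>0$ such that $\rho(V)\ge0$ whenever $V\in L^p$, $\mathbb P(V\ne0)\le\delta$ and $\mathbb EV_+\ge\theta\,\mathbb EV_-$.*

**Proof of Lemma 1.** There is $X$ with $\rho(X)=0$ and $\mathbb EX_+<\theta\,\mathbb EX_-$. By truncating, recentering and using continuity, we may assume that $|X|\le M$ for some $M$. Put $\delta=(\theta\,\mathbb EX_--\mathbb EX_+)/M$.

If $\mathbb EV_-=0$, the claim follows from monotonicity. Otherwise, rescale $V$ so that $\mathbb EV_-=\mathbb EX_-$. Then $\mathbb EV_+\ge\mathbb EX_++\delta M$, and in particular $\mathbb EV\ge\mathbb EX$. For every real $x$,
$$(V-x)_+\ge V_++x_--|x|\mathbb 1\{V\neq0\}.$$
For $|x|\le M$, this gives $\pi_V(x)\ge\mathbb EX_++x_-\ge\pi_X(x)$. For $x>M$, we have $\pi_X(x)=0$. For $x<-M$, we have $\pi_X(x)=\mathbb EX-x\le\mathbb EV-x\le\pi_V(x)$. By (P2), $\rho(V)\ge\rho(X)=0$. ■

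**Proof of Theorem 1.** (i) Subadditivity gives $r\ge\rho(Y)$. Since $\sum_i(Y_i-\rho(Y_i))_+\ge(Y-r)_+$, the total deficit is at least $\pi_Y(r)$. Since $\rho\le\xi_{\overline\tau}$, it is also at least $\sum_iD_{\overline\tau}(Y_i)\ge D_{\overline\tau}(Y)$.

(ii) If $r=\rho(Y)$, take $n=1$. Otherwise put $W=Y-r$, so that $\rho(W)<0$ and $\mathbb EW_->0$. The inequality $r<\xi_{\overline\tau}(Y)$ means that
$$\theta:=\mathbb EW_+/\mathbb EW_->\theta_{\min}.$$
Take $\delta$ from Lemma 1 and an integer $n\ge1/\delta$. By Lyapunov's theorem, the range of a finite atomless vector measure is convex. There is therefore a partition $A_1,\dots,A_n$ with
$$\mathbb P(A_i)=1/n,\qquad \mathbb E(W_\pm\mathbb 1_{A_i})=\mathbb EW_\pm/n .$$
Lemma 1 gives $\rho(W\mathbb 1_{A_i})\ge0$. The continuous function $s\mapsto\rho(W\mathbb 1_{A_i}+sW)$ is at most $\rho(W\mathbb 1_{A_i})+s\rho(W)$ for $s\ge0$. Hence it vanishes at some $s_i\ge0$. Set
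$$H_i=\frac{\mathbb 1_{A_i}+s_i}{1+s_1+\dots+s_n}.$$
Then
$$H_i\ge0,\qquad\sum_iH_i=1,\qquad\rho(H_iW)=0.\tag{A.1}$$
The variables $Y_i=H_iW+r/n$ form a division of $Y$. Each has capital $r/n$ and unpaid claims $H_iW_+$, which proves (ii).

For the last assertion, let $r\uparrow\xi_{\overline\tau}(Y)$, or take $n=1$ if $\rho(Y)=\xi_{\overline\tau}(Y)$. ■

**Proof of Theorem 2.** We saw in Section 2 that (a) implies (b). Taking expectations shows that (b) implies (c).

Suppose that (a) fails. Then $\rho\ne\xi_{\overline\tau}$. This is also true when $\overline\tau=1$, because $\rho$ is finite. Choose $Y$ and $r$ with $\rho(Y)<r<\xi_{\overline\tau}(Y)$, and take $W$ and $H_i$ as in (A.1).

The sums $S_j=(H_1+\dots+H_j)W$ satisfy $\rho(S_j)\le0$, with $\rho(S_1)=0$ and $\rho(S_n)<0$. Let $j$ be the first index with $\rho(S_j)<0$. The firms $S_{j-1}$ and $H_jW$ have zero capital, and their total unpaid claims are $(S_j)_+$. After their merger, the unpaid claims are $(S_j-\rho(S_j))_+$. This is never smaller. It is strictly larger on $\{W>0\}$, which has positive probability. So (c) fails. ■

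**Proof of Corollary 1.** Put $\varphi_Y(r)=\pi_Y(r)+\varepsilon r$. By Theorem 1, the infimum of $\sum_i(D+\varepsilon\rho)(Y_i)$ over divisions of $Y$ equals
$$\inf\{\varphi_Y(r):r\in\mathbb R,\ \rho(Y)\le r\le\xi_{\overline\tau}(Y)\}.$$
The regulator's condition holds exactly when this infimum is $\varphi_Y(\rho(Y))$ for every $Y$. The function $\varphi_Y$ is strictly decreasing up to $q_{1-\varepsilon}(Y)$ and nondecreasing afterwards. The condition therefore says that, for each $Y$, either $\rho(Y)=\xi_{\overline\tau}(Y)$ or $\rho(Y)\ge q_{1-\varepsilon}(Y)$. This is (3) with $\tau=\overline\tau$. If (3) holds for some $\tau$, then $\overline\tau\le\tau$, so it also holds for $\overline\tau$.

Now let $\rho$ be comonotone additive and satisfy (3). If $\tau=1$, then $\rho\ge q_{1-\varepsilon}$. If $\tau=\frac12$, then $\rho$ is the mean. Conversely, both types of rule satisfy (3).

Suppose that $\frac12<\tau<1$. Take $A\subset A'$ with $\varepsilon<\mathbb P(A)<\mathbb P(A')<1$. For $\mathbb 1_A$, $\mathbb 1_{A'}$ and their sum, the quantile $q_{1-\varepsilon}$ is the maximum value. So $\rho=\xi_\tau$ on these three variables. Thus $\xi_\tau$ is additive on this pair, and by (1) so is $D_\tau$. With $U=\mathbb 1_A-\xi_\tau(\mathbb 1_A)$ and $U'=\mathbb 1_{A'}-\xi_\tau(\mathbb 1_{A'})$, we obtain $\mathbb E(U+U')_+=\mathbb EU_++\mathbb EU'_+$. This is impossible, because $U<0<U'$ on $A'\setminus A$. ■

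The next lemma reduces several questions to two-valued losses. For an event $A$ of probability $v\in(0,1)$, put
$$Y^{(v)}=\mathbb EY+m_Y(v)\frac{\mathbb 1_A-v}{v(1-v)}.$$
This variable has the law of the conditional mean of $Y$ given whether $Y$ falls in its upper $v$-tail. Hence $Y^{(v)}\le_{cx}Y$. For law-invariant coherent $\rho$,
$$\rho(Y^{(v)})-\mathbb EY=m_Y(v)w(v),\qquad D(Y^{(v)})=m_Y(v)d(v),\tag{A.2}$$
where
$$w(v)=\frac{g(v)-v}{v(1-v)}\ge0,\qquad d(v)=\frac{1-g(v)}{1-v}\in[0,1],\qquad d(v)+vw(v)=1 .$$

**Lemma 2.** *Let $\rho$ be law-invariant and coherent, let $D(Y)>0$, and put $u=\mathbb P(Y>\rho(Y))$. Then $0<u<1$ and, for all $\tau\in[\frac12,1)$,*
$$D(Y^{(u)})\ge D(Y),\qquad\theta(Y^{(u)})\ge\theta(Y),\qquad D_\tau(Y^{(u)})\le D_\tau(Y).$$

**Proof of Lemma 2.** We have $u>0$ by assumption and $u<1$ because $\rho(Y)\ge\mathbb EY$. Averaging $Y$ over $\{Y>\rho(Y)\}$ and over its complement preserves both $\mathbb E(Y-x)_+$ and $\mathbb E(Y-x)_-$ at $x=\rho(Y)$. Since $\rho(Y^{(u)})\le\rho(Y)$, the first two inequalities follow. The third follows from (1) and (P2), or from Jensen's inequality if $\tau=\frac12$. ■

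**Proof of Theorem 3.** If $\overline\tau=1$, take $Y$ unbounded above. Then $D(Y)>0$, while Theorem 1 gives divisions with arbitrarily small total deficit. So $K(\rho)=\infty$.

Let $\overline\tau<1$. By Theorem 1, $K(\rho)$ is the supremum of $D(Y)/D_{\overline\tau}(Y)$ over nonconstant $Y$. By Lemma 2, this supremum and the one defining $\theta_{\max}$ can both be restricted to indicators. Formula (2) then gives (4). Denote the function under the supremum in (4) by $\kappa(v)$.

*Upper bound.* Since $\rho\le\xi_{\overline\tau}$,
$$\frac{D(Y)}{D_{\overline\tau}(Y)}=\frac{\theta(Y)\,\mathbb E(Y-\rho(Y))_-}{\theta_{\min}\,\mathbb E(Y-\xi_{\overline\tau}(Y))_-}\le R .$$

*Lower bound.* The case $R=1$ is trivial. Otherwise, take $A$ with $\mathbb P(A)=v_0$ and $\theta(\mathbb 1_A)=R_0\theta_{\min}$, where $R_0>1$. Put $v_1=(R_0-1)\theta_{\min}/2\in(0,\frac12)$.

The ratio $g(v)/v$ is nonincreasing, because an indicator divided by its mean $v$ decreases in convex order as $v$ grows. If $v_1\ge v_0$, then (2) gives $g(v_1)/v_1\le g(v_0)/v_0\le1/(R_0\theta_{\min})$. Hence
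$$\kappa(v_1)\ge\Big(1-\frac{R_0-1}{2R_0}\Big)\Big(1+\frac{R_0-1}2\Big)=\frac{(1+R_0)^2}{4R_0}.$$
If $v_1<v_0$, put $z=v_0/(1-v_0)>v_1$. Then
$$\kappa(v_0)=\frac{R_0(\theta_{\min}+z)}{R_0\theta_{\min}+z}\ge\frac{R_0(R_0+1)}{3R_0-1}\ge\frac{(1+R_0)^2}{4R_0},$$
since the first fraction increases with $z$. Letting $R_0$ approach $R$ proves (5).

*Sharpness of the lower bound.* Fix $R>1$ and $\theta\in(0,1/R)$. Let $\rho(Y)$ be the supremum of $\mathbb E(QY)$ over the densities satisfying
$$\theta\operatorname{ess\,sup}Q\le\operatorname{ess\,inf}Q,\qquad Q\le 1/(R\theta).$$
This rule is law-invariant and coherent. The first constraint describes the scenario set of an expectile [Delbaen (2013)]. It gives $\rho(Y)\le0$ whenever $\mathbb EY_+=\theta\,\mathbb EY_-$, so $\theta_{\min}\ge\theta$. Optimizing over densities that are constant on $A$ and on $A^c$ gives
$$g(v)=\min\Big\{\frac v{R\theta},\ \frac v{v+\theta(1-v)}\Big\},\qquad \theta(\mathbb 1_A)=\max\Big\{\frac{R\theta-v}{1-v},\ \theta\Big\}.$$
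Thus $\theta_{\min}=\theta$ and $\theta_{\max}=R\theta$. For each $v$, either $\kappa(v)=1$, or $v=sR\theta$ with $s\in(0,1)$ and
$$\kappa(v)=(1-s)\Big(1+\frac{Rs}{1-v}\Big)\le\frac{(1+R)^2}{4R(1-R\theta)}.$$
It remains to let $\theta\downarrow0$.

*Sharpness of the upper bound.* Use instead the densities with $1/R\le Q\le R$. As above, $\theta_{\min}\ge R^{-2}$, and now $g(v)=\min\{Rv,\,1-(1-v)/R\}$. By (2), $\theta(\mathbb 1_A)$ equals $R^{-2}$ at $v=1/(1+R)$ and has supremum $R^{-1}$. So $\theta_{\max}/\theta_{\min}=R$, and $\kappa(v)\to R$ as $v\uparrow1$. ■

The following averaging lemma is well known. Stronger versions are given by Mao and Wang (2015).

**Lemma 3.** *Let $Y\in L^p$. Every average of variables distributed as $Y$ is below $Y$ in convex order. Conversely, let $X\le_{cx}Y$. There are a copy $X'$ of $X$ and copies $Y_1,Y_2,\dots$ of $Y$, independent and identically distributed given $X'$, whose averages converge to $X'$ in $L^p$.*

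**Proof of Lemma 3.** The first claim is Jensen's inequality. By the theorem of Strassen (1965), $X\le_{cx}Y$ yields a coupling with $\mathbb E(Y_1\mid X')=X'$. Draw the $Y_i$ independently from this conditional law. The resulting sequence can be realized on any atomless space. The averages converge almost surely by the conditional law of large numbers. They converge in $L^p$ because their $p$th absolute powers are uniformly integrable. ■

For continuous $Y$ and $X=Y^{(v)}$, the common-shock model is such a construction.

**Proof of Theorem 4.** For $Y\sim F_s$, write $m_s=m_Y$, $\pi_s=\pi_Y$ and
$$k_s=\rho(Y)-\mathbb EY,\qquad \Delta_s=D(Y),\qquad u_s=\mathbb P(Y>\rho(Y)).$$

We first check that $\Delta_s>0$. This is clear if $Y$ is unbounded above. Suppose that $Y$ has a finite right endpoint $y^*$. Then $Y\le y^*-\eta+\eta\mathbb 1\{Y>y^*-\eta\}$ for $\eta>0$. Since $F_s$ is continuous, the indicator tends to zero in $L^p$ as $\eta\downarrow0$. Its risk measure is eventually below one, so $\rho(Y)<y^*$. Hence $\Delta_s>0$ and $0<u_s<1$.

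Let $n\to\infty$ in the common-shock model. The hypothesis and the continuity of $D$ give $D(Y^{(v)})\le\Delta_s$. Together with (P2) and (A.2), this yields
$$m_s(v)w(v)\le k_s,\qquad m_s(v)d(v)\le\Delta_s\qquad(0<v<1).\tag{A.3}$$
By (P3), $\Delta_s+u_sk_s=m_s(u_s)$. Since $d(u_s)+u_sw(u_s)=1$, both inequalities in (A.3) are equalities at $v=u_s$.

If some $k_s$ is zero, then $w\equiv0$. All the $k_s$ then vanish, and we take $\tau=\frac12$. Otherwise, apply (A.3) and its equality case at two parameters $s$ and $t$. This shows that both $k_t/k_s$ and $\Delta_t/\Delta_s$ belong to the interval
$$\left[\frac{m_t(u_s)}{m_s(u_s)},\ \frac{m_t(u_t)}{m_s(u_t)}\right].\tag{A.4}$$

Fix $s$ and let $t\to s$. Then $m_t\to m_s$ and $\pi_t\to\pi_s$ uniformly. Since $\Delta_t=\max_vm_t(v)d(v)$ and $0\le d\le1$, we get $\Delta_t\to\Delta_s$. Now $\pi_t(\rho(F_t))=\Delta_t$, and $\pi_s$ is strictly decreasing where it is positive. Therefore $\rho(F_t)\to\rho(F_s)$. As $F_s$ is continuous, $F_t\to F_s$ uniformly, and so $u_t\to u_s$.

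Differentiability in $L^1(0,1)$ gives a continuous function $\dot m_s$ such that
$$m_t(v)=m_s(v)+(t-s)\dot m_s(v)+\mathrm o(|t-s|)\quad\text{uniformly in }v.$$
Both endpoints of (A.4) are thus equal to $1+(t-s)\dot m_s(u_s)/m_s(u_s)+\mathrm o(|t-s|)$. It follows that $\log(\Delta_s/k_s)$ has derivative zero throughout $I$. So $\Delta_s/k_s$ is a positive constant, which equals $\beta_\tau$ for some $\tau\in(\frac12,1)$. This is the equation (1) that defines $\xi_\tau(F_s)$. ■

**Proof of Theorem 5.** We may assume that $Y\sim F$ has mean zero. Write $m=m_Y$, $\pi=\pi_Y$ and $\alpha=1-\tau$. We use Karamata's theorem and the uniform convergence theorem for regularly varying functions [Bingham *et al.* (1987)]. They show that $m$ is regularly varying at zero with index $1-\gamma$, that $\pi$ is regularly varying at infinity with index $1-1/\gamma$, and that
$$\mathrm{QES}_\tau(Y)=\frac{m(\alpha)}\alpha\sim\frac{q_\tau(Y)}{1-\gamma},\qquad \mathrm{XES}_\tau(Y)\sim\frac{\xi_\tau(Y)}{1-\gamma}.\tag{A.5}$$
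The second relation is in Proposition 2 of Daouia *et al.* (2015).

By Lemma 3, $K_F(\rho)D(Y)$ is at most the supremum of $D(X)$ over $X\le_{cx}Y$. It is at least $D(X)$ for every such $X$ at which $\rho$ is $L^1$-continuous.

*Quantile.* For $X\le_{cx}Y$, we have $q_\tau(X)\ge\tau^{-1}\int_0^\tau q_u(X)\,du=-m_X(\alpha)/\tau$. Hence
$$D(X)=m_X(\alpha)-\alpha q_\tau(X)\le m(\alpha)/\tau .$$
For $v<\alpha$, the functional $q_\tau$ is continuous at $Y^{(v)}$, and $D(Y^{(v)})=m(v)/(1-v)$. The bound is thus approached as $v\uparrow\alpha$. Finally, $D(Y)=m(\alpha)-\alpha q_\tau(Y)\sim\gamma m(\alpha)$, which gives the limit $1/\gamma$.

*Quantile-based expected shortfall.* This rule is coherent, with $g(v)=\min(1,v/\alpha)$. Lemma 2 and (A.2) give
$$K_F(\mathrm{QES}_\tau)D(Y)=\sup_vm(v)d(v)=\sup_{0<s<1}m(\alpha s)\frac{1-s}{1-\alpha s}\sim m(\alpha)\max_{0<s<1}s^{1-\gamma}(1-s).$$
The maximum equals $(1-\gamma)^{1-\gamma}/(2-\gamma)^{2-\gamma}$. By (A.5),
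$$D(Y)\sim(1-\gamma)^{1/\gamma-1}\pi(q_\tau(Y))\sim\gamma(1-\gamma)^{1/\gamma-1}m(\alpha),$$
and the limit follows. The choice $s=(1-\gamma)^{1/\gamma}<1-\gamma$ shows that the limit is at least $(1-s)/\gamma>1$.

*Expectile-based expected shortfall.* Put $\beta=\beta_\tau$, $G_X(v)=m_X(v)/(\beta+v)$ and $G=G_Y$. By (1) and (P3), a centered $X$ has $\xi_\tau(X)=\max_vG_X(v)$. The maximum is attained at $v_1=\mathbb P(X>\xi_\tau(X))$.

Let $X\le_{cx}Y$ with $D(X)>0$. Then $\mathrm{XES}_\tau(X)=m_X(v_1)/v_1$, and $v_2=\mathbb P(X>\mathrm{XES}_\tau(X))$ lies in $(0,v_1)$. Since $G_X(v_2)\le G_X(v_1)$ and $G_X\le G$,
$$D(X)=m_X(v_2)-\frac{v_2}{v_1}m_X(v_1)\le\beta\Big(1-\frac{v_2}{v_1}\Big)G_X(v_2)\le\beta\Big(1-\frac{v_2}{v_1}\Big)\min\{G(v_1),G(v_2)\}.\tag{A.6}$$

Conversely, fix $0<v_2<v_1<1$ and let $z=\min\{G(v_1),G(v_2)\}$. For small $\eta>0$, interpolate linearly between the points
$$(0,0),\quad(v_2,(z-\eta)(\beta+v_2)),\quad(v_1,z(\beta+v_1)),\quad(1,0).$$
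The three successive slopes satisfy $x_1>x_2>z>x_3$. The interpolant is therefore $m_X$ for a centered variable $X$ with these three values. Moreover $m_X\le m$, by concavity of $m$.

We have $\pi_X(z)=\beta z$, so $\xi_\tau(X)=z$. As $X$ has no atom at $z$, the functional $\mathrm{XES}_\tau$ is continuous at $X$. Its deficit $m_X(v_2)-v_2m_X(v_1)/v_1$ tends to the right-hand side of (A.6) as $\eta\downarrow0$. So $K_F(\mathrm{XES}_\tau)D(Y)$ is the supremum of that right-hand side over $v_2<v_1$.

Let $h(s)=s^{1-\gamma}/(1+s)$. We claim that
$$\sup_{0<s<1/\beta}\left|\frac{\beta G(\beta s)}{m(\beta)}-h(s)\right|\to0 .$$
On $(0,S]$, for fixed $S$, this follows from the uniform convergence theorem. For $s\ge S$, concavity of $m$ bounds the first term by $m(\beta S)/(Sm(\beta))$, which tends to $S^{-\gamma}$. Also $h(s)\le S^{-\gamma}$ there. Letting $S\to\infty$ proves the claim.

For $r=v_2/v_1\in(0,1)$, unimodality of $h$ shows that $\min\{h(s),h(rs)\}$ is largest where the two terms agree. This happens at $s=(1-r^{1-\gamma})/(r^{1-\gamma}-r)$. Substitution gives
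$$K_F(\mathrm{XES}_\tau)D(Y)\sim m(\beta)\max_{0<r<1}(1-r^{1-\gamma})^{1-\gamma}(r^{1-\gamma}-r)^\gamma .$$
Next, $\pi(\xi_\tau(Y))=\beta\max G\sim m(\beta)\max h$, and $\max h=\gamma^\gamma(1-\gamma)^{1-\gamma}$. By (A.5), $D(Y)\sim m(\beta)\gamma^\gamma(1-\gamma)^{1/\gamma-\gamma}$. This proves the limit.

To see that it exceeds one, take $r=(1-\gamma)^{1/\gamma}$ and $x=r^{1-\gamma}$. The ratio in the statement is then $[(1-x)/\{(1-\gamma)x\}]^{1-\gamma}$. This exceeds one because $x<e^{-(1-\gamma)}<1/(2-\gamma)$. ■

**Proof of Theorem 6(i).** Put $c=a-b$. The equation defining $e=e_{a,b}(Y)$ is
$$\mathbb E[b(Y-e)]+\mathbb E[c(Y-e)_+]=0.\tag{A.7}$$
The left-hand side is monotone and sublinear in $Y-e$, and it decreases strictly from $+\infty$ to $-\infty$ in $e$. Hence $e_{a,b}$ is well defined and coherent. If the pair is admissible, then $\mathbb Eb=\mathbb E(1-c)$, and (A.7) gives
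$$\mathbb E(Y-e)_+=\mathbb E[(1-c)\max\{Y,e_{a,b}(Y)\}]-\mathbb E(bY).$$
This is subadditive in $Y$, because $c\le1$. The deficit of a minimum of such rules is the maximum of their deficits, so it is subadditive too.

Conversely, let $\rho$ be merger-safe, so that $D$ is sublinear. The quantity $-\rho(-|Y|)$ is bounded on the unit ball of $L^p$. Otherwise, we could choose $Y_k$ in that ball with $\rho(-|Y_k|)\le-4^k$, and $\rho(-\sum_k2^{-k}|Y_k|)$ could not be finite. Hence $D(Y)\le\mathbb EY_+-\rho(-|Y|)\le C\|Y\|_p$ for some constant $C$.

Fix $Y_0$ with $\rho(Y_0)=0$ and $D(Y_0)>0$. By the Hahn–Banach theorem, there is $Z\in L^{p'}$ with $\mathbb E(ZY)\le D(Y)$ for all $Y$, and with equality at $Y_0$. In particular, $Z\ne0$. Testing on constants gives $\mathbb EZ=0$. Since $D(\mathbb 1_A)\le\mathbb P(A)$ for every $A$, we have $Z\le1$. The pair
$$a=1-Z,\qquad b=Z_-$$
is therefore admissible.

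Suppose that $e_{a,b}(Y)<0$, that is, $\mathbb E(aY_+)<\mathbb E(bY_-)$. Let $X=Y_+-Y_-\mathbb 1\{Z<0\}$, so that $X\ge Y$. Then
$$D(X)\ge\mathbb E(ZX)=\mathbb E(ZY_+)+\mathbb E(bY_-)>\mathbb EY_+=\pi_X(0).$$
Thus $\rho(Y)\le\rho(X)<0$. By cash-additivity, $\rho\le e_{a,b}$.

At $Y_0$, we have
$$\mathbb E(Y_0)_+=\mathbb E(ZY_0)\le\mathbb E[Z(Y_0)_+]+\mathbb E[b(Y_0)_-].$$
This says that $e_{a,b}(Y_0)\le0$, so $e_{a,b}(Y_0)=\rho(Y_0)$.

Every loss with positive deficit is thus a contact point of an admissible majorant of $\rho$. Such losses exist, since $L^p$ contains variables that are unbounded above. If $D(Y)=0$, then $\rho(Y)=\operatorname{ess\,sup}Y$, and every admissible majorant agrees with $\rho$ at $Y$. ■

**Proof of Theorem 6(ii).** Sufficiency was proved above. Let $\rho$ be coherent and merger-safe, with $\mathcal Q$ as in (P1). By part (i), $\rho\le e_{a_0,b_0}$ for some admissible pair. For $Y\ge0$, the left-hand side of (A.7) for the loss $-Y$ is nonpositive at $e=-\mathbb E(b_0Y)$. Hence $\rho(-Y)\le-\mathbb E(b_0Y)$, and every $Q\in\mathcal Q$ satisfies $Q\ge b_0$.

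Put $\Omega_0=\{b_0>0\}$. Call an event $B$ *proper* if both $B\cap\Omega_0$ and $B^c\cap\Omega_0$ have positive probability.

*Step 1: one density for each default event.* For proper $B$, let
$$N_B=\{X\in L^p:\ \rho(X)=0,\ X\ge0\text{ on }B,\ X\le0\text{ on }B^c\}.$$
Take $X,X'\in N_B$ and put $r=\rho(X+X')\le0$. Then
$$D(X+X')\ge\mathbb E[(X+X'-r)\mathbb 1_B]=D(X)+D(X')-r\,\mathbb P(B).$$
Merger safety forces $r=0$, so $N_B$ is closed under addition. A density that attains $\rho$ at a finite sum of elements of $N_B$ gives zero expectation to each summand. By weak\* compactness, there is $Q_B\in\mathcal Q$ with $\mathbb E(Q_BX)=0$ for all $X\in N_B$.

*Step 2: comparison with other densities.* Let $Q\in\mathcal Q$. Let $f,f'\ge0$ be bounded and supported on $B$ and $B^c$, respectively. If $\mathbb E(b_0f')>0$, there is $t\ge0$ with $\rho(f-tf')=0$. Then $\mathbb E(Qf)\le t\,\mathbb E(Qf')$ and $\mathbb E(Q_Bf)=t\,\mathbb E(Q_Bf')$. Hence
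$$\mathbb E(Qf)\,\mathbb E(Q_Bf')\le\mathbb E(Q_Bf)\,\mathbb E(Qf').$$
Replacing $f'$ by $f'+\eta\mathbb 1_{B^c}$ and letting $\eta\downarrow0$ removes the condition $\mathbb E(b_0f')>0$.

Let $\lambda$ be the infimum of $\mathbb E(Qf')/\mathbb E(Q_Bf')$ over the $f'$ with positive denominator. Then
$$Q\le\lambda Q_B\ \text{ on }B,\qquad Q\ge\lambda Q_B\ \text{ on }B^c.\tag{A.8}$$
Here $0<\lambda<\infty$, because $B$ is proper.

*Step 3: consistency.* Let $B\subset B'$ both be proper. Apply (A.8) to the event $B$ with $Q=Q_{B'}$, and to the event $B'$ with $Q=Q_B$. Call the two constants $\lambda$ and $\lambda'$. On $B$, we get
$$Q_{B'}\le\lambda Q_B\le\lambda\lambda'Q_{B'},$$
and both inequalities are reversed outside $B'$. Since $Q_{B'}>0$ on $\Omega_0$, it follows that $\lambda\lambda'=1$. Consequently,
$$Q_{B'}\ge\lambda Q_B\ \text{ everywhere, with equality outside }B'\setminus B.\tag{A.9}$$

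*Step 4: construction of the weights.* Choose decreasing sequences $(E_n)$ and $(E_n')$ of subsets of $\Omega_0$, with $E_1\cap E_1'=\emptyset$ and with positive probabilities tending to zero. Put $a_n=Q_{\Omega\setminus E_n'}$. By (A.9), some positive multiple $b_n$ of $Q_{E_n}$ satisfies $b_n\le a_n$, with equality on $E_n\cup E_n'$.

Let $E_n\subset B\subset\Omega\setminus E_n'$. By (A.9), $Q_B$ is a multiple of $a_n$ on $B$ and a multiple of $b_n$ on $B^c\cup E_n$. Comparison on $E_n$ shows that the two constants agree. So $Q_B$ is proportional to $a_n\mathbb 1_B+b_n\mathbb 1_{B^c}$.

Let $(a,b)$ be a weak\* cluster point of the bounded sequence $(a_n,b_n)$. Then $0\le b\le a$ and $\mathbb Ea=1$. Suppose that $\rho(X)=0$, with $X>0$ on $E_k$ and $X<0$ on $E_k'$ for some $k$. Taking $B=\{X>0\}$ gives $\mathbb E(a_nX_+)=\mathbb E(b_nX_-)$ for all $n\ge k$. Hence
$$\mathbb E(aX_+)=\mathbb E(bX_-).\tag{A.10}$$

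For a general $X$ with $\rho(X)=0$, change its values to $1$ on $E_k$ and to $-1$ on $E_k'$, and call the result $X_k$. Then $X_k-\rho(X_k)$ is of the previous type for large $k$, and it converges to $X$ in $L^p$. So (A.10) holds whenever $\rho(X)=0$. Taking $X$ unbounded above on $\{a>0\}$ shows that $\mathbb Eb>0$. Therefore $\rho=e_{a,b}$.

*Step 5: admissibility.* Write $b(A)=\mathbb E(b\mathbb 1_A)$ and $c(A)=\mathbb E[(a-b)\mathbb 1_A]$, and note that $c(A)<1$. Solving the defining equation gives
$$D(-\mathbb 1_A)=b(A)\,\frac{1-\mathbb P(A)}{1-c(A)}.$$
Partition $A$ into sets $A_i$ with $\max_ic(A_i)$ arbitrarily small. Subadditivity of $D$ then yields $D(-\mathbb 1_A)\le b(A)$. Thus $c(A)\le\mathbb P(A)$ whenever $b(A)>0$. Adding to $A$ an arbitrarily small subset of $\{b>0\}$ extends this to every event. Hence $a-b\le1$. ■
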